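# Optimal Krylov dimensions for cubic regularization steps under a fixed budget of factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid implementations of adaptive cubic regularization predict a shift on a small Krylov subspace and then factorize the shifted Hessian. We ask how large the Krylov subspaces must be if $q$ factorizations are to suffice for every subproblem, and where the shifts should be placed. Let $\kappa=L^2/(\sigma\|g\|)$, where $L$ bounds the Hessian, $\sigma$ is the regularization parameter and $g$ is the gradient. For convex models, we prove that the optimal number of products and solves for deterministic algorithms is $\Theta(\kappa^{1/(\mathcal L_{3q+2}-1)})$, where $\mathcal L_i$ is the $i$-th Lucas number. The exponents are $1/2,\,1/10,\,1/46,\,1/198,\dots$ With one factorization, the multiplier of the projected model cannot give an exponent below $1/6$, and a shift fixed in advance cannot give one below $1/8$. For indefinite Hessians and Cholesky factorizations, the optimal exponent is $2^{-q-1}$.

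**Key words.** Adaptive regularization, secular equation, rational Krylov subspaces, matrix factorizations, lower complexity bounds

**AMS subject classifications.** 65K05, 65F10, 68Q25

## 1. Introduction

We consider the computation of the trial step in the second-order adaptive regularization method AR2 [6]. Given a gradient $g\neq0$, a symmetric Hessian $H$ with $\|H\|\le L$, and $\sigma>0$, the method uses the cubic model
$$m(s)=g^Ts+\tfrac12s^THs+\tfrac13\sigma\|s\|^3 .$$
For a tolerance $\theta\in(0,1)$, we call a step $s$ *acceptable* if
$$m(s)<0\qquad\text{and}\qquad\|\nabla m(s)\|\le\theta\sigma\|s\|^2. \tag{1.1}$$
These are the usual AR2 conditions, with $\theta_1=2\theta\sigma$ in the notation of [2].

Bellavia, Palitta, Porcelli and Simoncini [2] combine Krylov subspaces with direct solvers for this task. Their method FAR2 minimizes $m$ over a small subspace and, if necessary, factorizes $H+\widehat\lambda I$, where $\widehat\lambda$ is the multiplier of the projected problem. They also experiment with rational Krylov subspaces. Most of their iterations need at most one factorization. Their analysis, however, counts nonlinear iterations, and a secular solver with further factorizations remains as a fallback.

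This raises the following question. *If only $q$ factorizations are allowed, and each can be reused, how many Krylov vectors are needed to guarantee an acceptable step?*

The answer is a power of $\kappa=L^2/(\sigma\|g\|)$, with the following exponents.

| $q$ | 0 | 1 | 2 | 3 | general |
|---|---|---|---|---|---|
| $H\succeq0$ | $1/2$ | $1/10$ | $1/46$ | $1/198$ | $\alpha_q=1/(\mathcal L_{3q+2}-1)$ |
| $H$ indefinite | $1/2$ | $1/4$ | $1/8$ | $1/16$ | $2^{-q-1}$ |

The first row is sharp up to constants (Theorems 4.2 and 4.5), and the second up to logarithms (Theorem A.1). The lower bounds hold for all deterministic algorithms in the model of section 2.1. The Lucas numbers arise because the inner product of two regularized Newton steps reveals more about the optimal multiplier than their norms do.

### Related works

The case $q=0$ is well understood. Carmon and Duchi [4] give matching upper and lower bounds for polynomial Krylov subspaces, and Gould and Simoncini [9] bound the gradient residual. Our contribution concerns $q\ge1$.

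Secular solvers [8, 11] refactorize until convergence. Ye [16] obtains doubly logarithmic iteration bounds by combining bisection with Newton's method. The closest method to ours is that of Al Daas and Gould [1], who reuse one factorization in an extended Krylov subspace and prove linear convergence at a rate depending on the spectrum. Their pole is chosen before the iteration starts. We are not aware of earlier upper or lower bounds for this subproblem under a fixed budget of adaptively placed factorizations. Other methods need one factorization per iteration because they change the model or the step [3, 10]; they do not enforce (1.1).

Our lower bounds use the resisting oracle of Nemirovski and Yudin [12], together with moment matching by duality, as in [7]. Enclosing a root by means of slope bounds is a classical idea in optimal fixed-point computation [15].

### Outline

Section 2 describes the cost model and two basic tools. Section 3 presents the algorithm for convex models, and section 4 proves its optimality. Section 5 examines other choices of the shift, and section 6 concludes. Indefinite Hessians are treated in Appendix A.

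### Notation

Norms are Euclidean, $T_d$ is the Chebyshev polynomial of degree $d$, and $s(\lambda)=-(H+\lambda I)^{-1}g$. The Lucas numbers are $\mathcal L_0=2$, $\mathcal L_1=1$, $\mathcal L_{i+1}=\mathcal L_i+\mathcal L_{i-1}$. The letters $c,C$ denote positive constants depending at most on $q$ and $\theta$, and $\asymp$ denotes equality up to such constants.

## 2. Preliminaries

### 2.1. The cost model

An algorithm is deterministic, works in exact arithmetic, and receives $g\in\mathbb R^n$, $\sigma$, $L$ and $\theta$. It accesses $H$ in two ways only.

- A *factorization* is a Cholesky attempt at a real shift $\xi$. It succeeds if $H+\xi I\succ0$. Otherwise it returns an arbitrary unit vector $v$ with $v^T(H+\xi I)v\le0$; compare [11].
- An *operation* is a product $Hv$, or a solve $(H+\xi I)^{-1}v$ with a successfully factorized shift. The vector $v$ is arbitrary.

All other computations are free. Let $t_q(\kappa)$ be the least $t$ such that some algorithm always returns an acceptable step, in every dimension, after at most $q$ factorizations and $t$ operations. Let $t_q^+(\kappa)$ be the same quantity for $H\succeq0$.

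The substitution $s\mapsto(L/\sigma)s$ and a rescaling of $m$ preserve (1.1) and $\kappa$. For $\kappa\ge1$ we may therefore make the first assumption below. The second is dropped in the appendix.

**AS.1** $\ \sigma=1$, $\|H\|\le1$, and $\|g\|=\epsilon:=1/\kappa\le1$.

**AS.2** $\ H\succeq0$.

Note that if $\|s\|=\lambda$, then
$$\nabla m(s)=g+(H+\lambda I)s,\qquad m(s)=g^Ts+\tfrac12s^T(H+\lambda I)s-\tfrac16\lambda^3. \tag{2.1}$$

### 2.2. The secular formulation

The function $\|s(\lambda)\|$ decreases on $(0,\infty)$, whereas $\lambda\|s(\lambda)\|$ is nondecreasing. Hence the secular equation $\|s(\lambda)\|=\lambda$ has a unique positive root $\lambda_*$. Since $\epsilon/(1+\lambda)\le\|s(\lambda)\|\le\epsilon/\lambda$, we have $\epsilon/2\le\lambda_*\le\sqrt\epsilon$.

**Lemma 2.1 (Enclosures of the multiplier).** *If $0<b\le\lambda_*\le a$, then*
$$\|s(a)\|\le\lambda_*\le\sqrt{a\|s(a)\|},\qquad\sqrt{b\|s(b)\|}\le\lambda_*\le\|s(b)\|, \tag{2.2}$$
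$$\lambda_*^3\le a\,s(a)^Ts(b)\le a\|s(a)\|\lambda_*+\|s(b)\|\lambda_*^2. \tag{2.3}$$
*Moreover, every acceptable step satisfies $(1-\theta)\|s\|\le\lambda_*\le(1+\theta)\|s\|$.*

*Proof.* The two monotonicity properties give (2.2). For $h\ge0$,
$$\frac{\lambda_*}{(h+\lambda_*)^2}\le\frac a{(h+a)(h+b)}\le\frac a{(h+a)(h+\lambda_*)}+\frac{\lambda_*}{(h+\lambda_*)(h+b)}.$$
Summing over the eigencomponents of $g$ and applying the Cauchy–Schwarz inequality gives (2.3). If $s$ is acceptable and $\lambda=\|s\|$, then (2.1) gives $\|s-s(\lambda)\|\le\theta\lambda$. The last claim follows from (2.2). ∎

### 2.3. Approximation over a window of shifts

One factorization gives access to $s(\lambda)$ on a whole interval. For a *pole* $\xi\in(0,\infty]$, put
$$P(h)=T_d\Big(\frac{\xi-h}{\xi+h}\Big)\quad(\xi<\infty),\qquad P(h)=T_d(1-2h)\quad(\xi=\infty). \tag{2.4}$$
Then $|P|\le1$ on $[0,1]$ and $|P(-\lambda)|=\cosh(d\psi(\lambda))$, where
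$$\begin{aligned}
\xi<\infty:&\quad\psi=2\operatorname{artanh}x,\quad|\lambda\psi'|=\frac{x}{1-x^2},\quad x=\sqrt{\min\{\lambda/\xi,\xi/\lambda\}};\\
\xi=\infty:&\quad\psi=2\operatorname{arsinh}\sqrt\lambda,\quad\lambda\psi'=\sqrt{\lambda/(1+\lambda)}.
\end{aligned}\tag{2.5}$$
Given $M\ge10$, the *window* of $\xi$ is $[\xi/M,M\xi]$ if $\xi<\infty$, and $[1/M,M]$ if $\xi=\infty$.

**Lemma 2.2 (Approximate Newton steps).** *With at most $14\sqrt M\log(40/\theta)$ operations one can construct a continuous family $\widetilde s(\lambda)=(I-e_\lambda(H))s(\lambda)$ on the window, such that $|e_\lambda|\le1/10$ on $[0,1]$. If $\|\widetilde s(\lambda)\|=\lambda$, then $\widetilde s(\lambda)$ is acceptable.*

*Proof.* Let $\tau=\theta/10$, $d=\lceil2\sqrt M\log(4/\tau)\rceil$ and $p=P/P(-\lambda)$. Define
$$e_\lambda(h)=\frac{p(h)\,(p(h)-1)}{p'(-\lambda)\,(h+\lambda)}\quad(\lambda\ne\xi),\qquad e_\xi=0.$$
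By (2.5), both $\psi$ and $|\lambda\psi'|$ are at least $1/(2\sqrt M)$ on the window. Thus $|p|\le\tau/2$ on $[0,1]$, and $|\lambda p'(-\lambda)|=d|\lambda\psi'|\tanh(d\psi)\ge1$. Consequently
$$|e_\lambda(h)|\le\frac{\tau\lambda}{h+\lambda},\qquad0\le h\le1.$$
Also $|e_\lambda|\le2/\cosh(d\psi)\to0$ as $\lambda\to\xi$, which gives continuity.

Since $e_\lambda(-\lambda)=1$, the function $(1-e_\lambda(h))/(h+\lambda)$ is a known linear combination of $(h+\xi)^{-1},\dots,(h+\xi)^{-2d}$. If $\xi=\infty$, it is a polynomial of degree less than $2d$. Hence $2d$ operations produce the whole family.

If $\|\widetilde s(\lambda)\|=\lambda$, then (2.1) gives
$$\|\nabla m(\widetilde s)\|=\|e_\lambda(H)g\|\le\tau\lambda\|s(\lambda)\|\le\frac{\tau\lambda^2}{1-\tau}\le\theta\lambda^2,$$
and $m(\widetilde s)=-\frac12g^T(I-e_\lambda(H)^2)(H+\lambda I)^{-1}g-\frac16\lambda^3<0$. ∎

We write $\bar s=\frac{10}9\widetilde s$. Each eigencomponent of $\bar s(\lambda)$ equals that of $s(\lambda)$ times a factor in $[1,2]$.

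## 3. The new algorithm

The algorithm starts with a polynomial Krylov subspace and maintains an upper bound $u$ on $\lambda_*$. When the current window misses the root, it moves *down* or *up* to a new pole. The moves are governed by the sequences
$$D_{j+1}=2+2D_j+\tfrac52U_j,\qquad U_{j+1}=2+2D_j+2U_j,\qquad D_0=U_0=0. \tag{3.1}$$

> **Algorithm 1.** Set $K=\kappa^{1/(1+2D_q)}$, $M=10K$, $j=q$ and $\xi=\infty$.
>
> **Step 1: Subspace construction.** Build the family $\widetilde s$ on the window $[\lambda_-,\lambda_+]$ of $\xi$.
>
> **Step 2: Test for termination.** If $\|\widetilde s(\lambda_-)\|\ge\lambda_-$ and $\|\widetilde s(\lambda_+)\|\le\lambda_+$, solve the scalar equation $\|\widetilde s(\lambda)\|=\lambda$ and return $\widetilde s(\lambda)$.
>
> **Step 3: Bound update.**
> - *Down.* If $\|\widetilde s(\lambda_-)\|<\lambda_-$, set $a=2\lambda_-$, store $\bar s(a)$, and set $u=\sqrt{a\|\bar s(a)\|}$ and $\beta=5/2$.
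> - *Up.* Otherwise set $b=\lambda_+/2$, $u\leftarrow\min\{u,\|\bar s(b)\|\}$ and $\beta=2$. If the previous move was down, also set $u\leftarrow\min\{u,(a\,\bar s(a)^T\bar s(b))^{1/3}\}$.
>
> **Step 4: Factorization.** Decrease $j$ by one, set $\xi=uK^{-1-\beta U_j}$, factorize $H+\xi I$, and go to Step 1.

For $q=1$ we have $K=\kappa^{1/5}$. The algorithm then approximates $s(a)$ at $a=1/(5K)$ from $O(\kappa^{1/10})$ products, factorizes at $\xi=\sqrt{a\|\bar s(a)\|}/K$, and finishes with $O(\kappa^{1/10})$ solves.

To solve (3.1), put $x_j=4D_j+3$ and $y_j=2U_j+1$. Then
$$x_{j+1}+y_{j+1}\sqrt5=(2+\sqrt5)(x_j+y_j\sqrt5).$$
With $\varphi=(1+\sqrt5)/2$, we have $2+\sqrt5=\varphi^3$ and $x_0+y_0\sqrt5=2\varphi^2$. Therefore $x_j=\mathcal L_{3j+2}$, and
$$\sqrt K=\kappa^{1/(2+4D_q)}=\kappa^{\alpha_q}. \tag{3.2}$$

## 4. Complexity analysis for convex models

### 4.1. Upper bound

We first show that $D_j$ and $U_j$ measure the uncertainty that $j$ remaining factorizations can remove.

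**Lemma 4.1 (Accuracy of the upper bound).** *After Step 3 we have $1\le u/\lambda_*<K^{D_j}$ if the move was down, and $1\le u/\lambda_*<K^{U_j}$ if it was up.*

*Proof.* In a down move, $\|s(a)\|\le\|s(\lambda_-)\|<2\lambda_-=a$, so $a>\lambda_*$. Similarly, $b<\lambda_*$ in an up move. By (2.2) and (2.3), every value assigned to $u$ is therefore at least $\lambda_*$. After a down move, (2.2) also gives
$$(u/\lambda_*)^2\le2a/\lambda_*. \tag{4.1}$$

The first move is down, because $\|\widetilde s(M)\|\le2/M<M$. For this move, $2a/\lambda_*\le8\kappa/M<K^{2D_q}$, as required.

Consider a later move. Let $u$ and $\beta$ be the values that defined the current pole, and let $u'$ be the new bound. By induction and (3.1), $u/\lambda_*<K^{2+2D_j+\beta U_j}$, so $\xi/\lambda_*<K^{1+2D_j}$.

If the move is down, then $2a/\lambda_*=4\xi/(M\lambda_*)<K^{2D_j}$, and (4.1) proves the claim.

If it is up, put
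$$\varrho=u'/\lambda_*,\qquad\varrho_0=u/\lambda_*\ge\varrho,\qquad X=u/b=K^{\beta U_j}/5.$$
By (2.2), $\|s(b)\|/\lambda_*\le\lambda_*/b=X/\varrho_0$. Since $u'\le2\|s(b)\|$, we obtain
$$\varrho^2\le\varrho\varrho_0\le2X.$$
For $\beta=2$, this gives $\varrho<K^{U_j}$. For $\beta=5/2$, the previous move was down, so $a\|s(a)\|\le u^2$. Then (2.3) gives $\varrho^3\le4(\varrho_0^2+X/\varrho_0)$. Multiplying by $\varrho^2$ yields
$$\varrho^5\le16X^2+8X^2=\tfrac{24}{25}K^{5U_j}.\qquad∎$$

**Theorem 4.2.** *Under AS.1 and AS.2, Algorithm 1 returns an acceptable step after at most $q$ factorizations and*
$$14\,(q+1)\,\kappa^{\alpha_q}\log(40/\theta)$$
*operations.*

*Proof.* Since $D_0=U_0=0$, Lemma 4.1 shows that Step 3 is never reached with $j=0$. At most $q+1$ windows are thus built. The result follows from Lemma 2.2 and (3.2). ∎

### 4.2. Lower bound

Fix any algorithm that uses at most $q$ factorizations and $t$ operations. At each moment, let $\mathcal R$ be the space of real rational functions whose poles have order at most $2t+2$ and lie at $\infty$ or at $-\xi$, for a shift $\xi$ that has already succeeded. Their degree is at most $N=(q+1)(2t+2)$.

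In this section $K$ is a parameter satisfying
$$K\ge100N^2. \tag{4.2}$$
Each lower bound is proved by choosing $K$ in terms of $\kappa$ and showing that (4.2) makes the algorithm fail. This forces $t\ge c\sqrt K$ when $\kappa$ is large.

**The resisting oracle.** The adversary holds a measure $\mu_0$ on $(0,1]$ of mass $\epsilon^2$. In the appendix it also holds further measures $\mu_1,\mu_2,\dots$ on $[-1,1]$. It maintains:

- a subspace $V\subset\bigoplus_iL^2(\mu_i)$ whose elements have rational components;
- an isometry $\Phi:V\to\mathbb R^n$;
- a subspace $Z\perp\Phi(V)$.

Initially $V$ consists of the constants, $\Phi(1)=g$, and $Z$ is a line. A factorization with $\xi\le0$ fails and returns a unit vector of $Z$.

An operation asks for $\chi(H)v$, with $\chi(h)=h$ or $\chi(h)=1/(h+\xi)$. The adversary writes $v=\Phi(r)+v_0$ with $v_0\perp\Phi(V)$. It adds $v_0$ to $Z$ and $\chi r$ to $V$, extends $\Phi$ with range orthogonal to $Z$, and answers $\Phi(\chi r)+\chi(0)v_0$. The final output is decomposed in the same way, and its part $v_0$ is added to $Z$.

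Products of components of elements of $V$ belong to $\mathcal R$. Hence *$\mu_0$ may be replaced at any time by another measure with the same integrals on $\mathcal R$.*

The answers can always be completed to an actual instance. By Richter's theorem [14, Theorem 1.24], the integrals of any $k$ integrable functions are reproduced by a positive measure with at most $k$ atoms in the same set. Replace each $\mu_i$ by at most $N+2$ atoms, preserving the integrals on $\mathcal R$ and the integral of one further function of our choice. For $n\ge(q+1)(N+2)+t+2$, extend $\Phi$ to the whole resulting space, with range orthogonal to $Z$. Let $H$ act as multiplication by $h$ on that range and as zero on its complement. This matrix reproduces the answers to all operations.

We now identify the changes of $\mu_0$ that the algorithm cannot detect. For $0<\rho\le1$, define a measure on $(0,1]$ by
$$d\omega_\rho(h)=\min\{h/\rho,\rho/h\}^4\,\frac{dh}h.$$
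It satisfies
$$\omega_\rho((0,\rho])=\tfrac14,\qquad\int h^k\,d\omega_\rho\le\frac8{16-k^2}\,\rho^k\quad(|k|\le2). \tag{4.3}$$
Call an interval $[b,a]$ *hidden* if $Ka\le1$ and no successful shift lies in $(b/K,Ka)$.

**Lemma 4.3 (Laurent coefficients).** *Let $[b,a]$ be hidden, and let $r\in\mathcal R$ have the expansion $\sum_kc_kz^k$ in $b/K<|z|<Ka$. There is an absolute constant $C$ such that*
$$|c_k|\rho^k\le C\,2^{-|k|}\int|r|\,d\omega_\rho\qquad\text{for all }k\in\mathbb Z,\ \rho\in[b,a].$$

*Proof.* The function $\zeta=\sqrt{z/(\rho(z-1))}$ maps the complement of $[0,1]$ in the Riemann sphere conformally onto $\operatorname{Re}\zeta>0$. Since $\rho\le1/400$, the annulus $A=\{\rho/3\le|z|\le3\rho\}$, minus the slit, is mapped into $1/2\le|\zeta|\le2$. There $|dz/d\zeta|\le5\rho$.

The poles of $r$, listed with multiplicity, are mapped to at most $N$ positive numbers $p_i$. Each satisfies $p_i^2\le1/K$ or $p_i^2\ge K/2$. The rational function
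$$F(\zeta)=r(z(\zeta))\,\frac{\zeta^7}{(1+\zeta)^{18}}\prod_i\frac{\zeta-p_i}{\zeta+p_i}$$
has no pole in the closed right half-plane and vanishes at infinity. For $1/2\le|\zeta|\le2$, the product has modulus at least $(1-6/\sqrt K)^N\ge2/5$, by (4.2).

Cauchy's formula gives $|F(\zeta)|\le\frac1{2\pi}\int_{\mathbb R}|F(iy)|\,|\zeta-iy|^{-1}dy$. The area integral of $|\zeta-iy|^{-1}$ over $|\zeta|\le2$ is at most $4\pi$. Therefore
$$\iint_A|r|\le C\rho^2\int_{\mathbb R}|F(iy)|\,dy .$$
The substitution $y^2=h/(\rho(1-h))$ gives
$$\int_{\mathbb R}|F(iy)|\,dy=\int_0^1|r(h)|\,\frac{y^8(1+\rho y^2)}{(1+y^2)^9}\,\frac{dh}h\le16\int|r|\,d\omega_\rho .$$
Finally, average the Cauchy estimate $|c_k|R^k\le\frac1{2\pi}\int_0^{2\pi}|r(Re^{i\vartheta})|\,d\vartheta$ over $R\in[2\rho,3\rho]$ if $k\ge0$, and over $R\in[\rho/3,\rho/2]$ if $k<0$. ∎

A *state* is a triple $S=(\lambda;\ell_+,\ell_-)$ with $\lambda>0$ and $\ell_\pm\ge0$. We associate with it
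$$a=\lambda K^{\ell_+},\qquad b=\lambda K^{-\ell_-},\qquad\gamma_S=\lambda^2a^2\,\omega_a+\lambda^4\,\omega_b,$$
and call it hidden if $[b,a]$ is hidden. By (4.3), $\lambda^2/16\le\int(h+\lambda)^{-2}d\gamma_S\le2\lambda^2$.

A measure $\mu$ on $(0,1]$ of mass $\epsilon^2$ *realizes* $S$ if
$$\mu\ge c\,\gamma_S\qquad\text{and}\qquad\int(h+\lambda)^{-2}d\mu\le C\lambda^2 .$$
If we complete $\mu_0=\mu$ to an instance while preserving the last integral, then $\|s(\lambda)\|\asymp\lambda$. By Lemma 2.1, in that instance
$$\text{every acceptable step satisfies }\|s\|\asymp\lambda_*\asymp\lambda. \tag{4.4}$$
Any hidden state with $\lambda\ge\epsilon$ and $\lambda a\le\epsilon$ can serve as the initial state. It is realized, with $c=1$ and $C=3$, by $\gamma_S$ plus an atom at $1$ carrying the remaining mass.

**Lemma 4.4 (Undetectable transitions).** *Let $\mu$ realize a hidden state $S=(\lambda;\ell_+,\ell_-)$. Let $S'=(\lambda K^\Delta;\ell_+',\ell_-')$, where $\Delta\ge0$ and*
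$$2\Delta+\ell_+'\le\ell_+,\qquad\Delta+\ell_-'\le\ell_-,\qquad3\Delta+\max\ell_\pm'\le\max\ell_\pm. \tag{4.5}$$
*Then $S'$ is hidden and is realized by a measure $\mu'$ with the same integrals on $\mathcal R$ as $\mu$. The realization constants of $\mu'$ depend only on those of $\mu$.*

*Proof.* The interval of $S'$ lies in $[b,a]$, so $S'$ is hidden. Write $\gamma_S=w_a\omega_a+w_b\omega_b$, and let $w\omega_x$ be either term of $\gamma_{S'}$. The three inequalities in (4.5) imply, respectively,
$$w\le w_a,\qquad w/x^2\le w_b/b^2,\qquad w/x\le\max\{w_a/a,\,w_b/b\}.$$
The first two show that $w\omega_x\le\gamma_S$ outside $[b,a]$. Together with (4.3), the three give
$$w\int_b^ah^k\,d\omega_x\le\max\{w_aa^k,\,w_bb^k\}$$
for $k\ge0$, $k\le-2$ and $k=-1$, respectively. Expand $r\in\mathcal R$ on $[b,a]$ and apply Lemma 4.3 at $\rho=a$ and $\rho=b$. We obtain
$$\int|r|\,d\gamma_{S'}\le C\int|r|\,d\gamma_S\le C_1\int|r|\,d\mu .$$
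By the Hahn–Banach theorem, there is a function $f$ with $|f|\le C_1$ such that $\int r\,d\gamma_{S'}=\int rf\,d\mu$ for all $r\in\mathcal R$. Set
$$\mu'=\Big(1-\frac f{2C_1}\Big)\mu+\frac1{2C_1}\gamma_{S'}.$$
This positive measure agrees with $\mu$ on $\mathcal R$, and in particular has the same mass. It realizes $S'$ because $\lambda K^\Delta\ge\lambda$. ∎

We can now show that an adversary attains the recurrence (3.1).

**Theorem 4.5.** *For fixed $q\ge0$ and $\theta\in(0,1)$, we have $t_q^+(\kappa)\asymp\kappa^{\alpha_q}$ for all sufficiently large $\kappa$.*

*Proof.* The upper bound is Theorem 4.2. For the lower bound, let $\Lambda$ be a large constant and define $\eta$ by $K^\eta=\Lambda$. Let $\bar D_j,\bar U_j$ obey the recurrence (3.1), starting from $\bar D_0=\bar U_0=\eta$. Then
$$\bar U_j\le\bar D_j\le\tfrac54\bar U_j,\qquad\bar D_q=D_q+k_q\eta,$$
where $k_q$ depends only on $q$. Choose $K$ so that $\kappa=K^{1+2D_q}\Lambda^{2k_q}=K^{1+2\bar D_q}$, and assume (4.2).

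A state of level $j$ is of *down type* if $(\ell_+,\ell_-)=(2\bar D_j,3\bar D_j)$. It is of *up type* if $(\ell_+,\ell_-)=(3\bar U_j,\bar U_j)$. The adversary starts in the down state of level $q$ with $\lambda=\epsilon$. Here $a=1/K$, so this state is hidden.

Suppose the current state is hidden and has level $j+1$, and the algorithm requests a shift $\xi>0$. Before adding this pole to $\mathcal R$, the adversary applies Lemma 4.4 as follows.

**a)** If $\xi\ge\lambda K^{1+2\bar D_j}$, it passes to the down state of level $j$, with $\Delta=0$. Conditions (4.5) hold because both current values $\ell_\pm$ are at least $\bar U_{j+1}\ge3\bar D_j$. The new upper endpoint satisfies $Ka'\le\xi$.

**b)** Otherwise it passes to the up state of level $j$, with $\Delta=2+2\bar D_j+\bar U_j$. The three left-hand sides of (4.5) equal
$$2\bar D_{j+1},\qquad\bar U_{j+1},\qquad3\bar U_{j+1},$$
so (4.5) holds for either type of current state. The new lower endpoint satisfies $b'/K=\lambda K^{1+2\bar D_j}>\xi$.

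In both cases the new state stays hidden after $\xi$ is added.

When the algorithm stops, the state satisfies $\ell_+\ge2\eta$, $\ell_-\ge\eta$ and $\max\ell_\pm\ge3\eta$. Lemma 4.4 thus allows one more transition, to $(\Lambda\lambda;0,0)$. The measures before and after it yield two positive semidefinite instances on which the algorithm returns the same vector.

By (4.4), this vector must have norm $\asymp\lambda$ and also norm $\asymp\Lambda\lambda$. At most $q+1$ transitions were made, so the constants do not depend on $\Lambda$. For large $\Lambda$ this is a contradiction. Hence (4.2) fails, and $t\ge c\sqrt K\ge c\,\kappa^{\alpha_q}$. ∎

**Remark 4.6.** The enclosures of Lemma 2.1 rely on AS.2. Appendix A shows that, without it, the optimal exponent is strictly larger for every $q\ge1$.

## 5. Choice of the shift

We return to $q=1$, the typical situation in FAR2. The norms of the minimizers of $m$ over the nested polynomial Krylov subspaces of $(H,g)$ are nondecreasing [5]. Thus the multiplier obtained from a freshly built polynomial subspace satisfies $\widehat\lambda\le\lambda_*$. The next result shows that no such shift attains the exponent $1/10$, however its factorization is reused. It also shows that the prediction phase cannot be omitted.

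**Theorem 5.1.** *Let $q=1$, fix $\theta$, and let $\kappa$ be large. Consider an algorithm that returns an acceptable step for every $H\succeq0$.*

*(i) If its shift never exceeds $\lambda_*$, it needs at least $c\,\kappa^{1/6}$ operations in the worst case.*

*(ii) If its shift is chosen before any operation, it needs at least $c\,\kappa^{1/8}$ operations in the worst case. The shift $\xi=\kappa^{-3/4}$ attains this order.*

*Proof.* Let $K^\eta=\Lambda$ as before, and assume (4.2). It suffices to reach a state with $(\ell_+,\ell_-)=(3\eta,\eta)$ that is hidden after the factorization. The final transition in the proof of Theorem 4.5 then defeats the algorithm.

(i) Let $\kappa=K^3\Lambda^7$, and start from the hidden state $(\epsilon;\,2+7\eta,\,3+9\eta)$. When the shift is requested, the answers are consistent with an instance having $\lambda_*\le\sqrt3\,\epsilon$. Hence $\xi\le\Lambda\epsilon$. Lemma 4.4 allows the transition to $(3\eta,\eta)$ with $\Delta=1+2\eta$, and then $b'/K=\Lambda\epsilon\ge\xi$. If no shift is requested, the same transition is made at termination.

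(ii) Let $\kappa=K^4\Lambda^{11}$. Start from $(\epsilon;3\eta,\eta)$ if $\xi\ge K\Lambda^3\epsilon$, and from $(K^2\Lambda^4\epsilon;3\eta,\eta)$ otherwise. The chosen state is hidden and satisfies $\lambda a\le\epsilon$.

For the matching upper bound, apply Lemma 2.2 with $\xi=\kappa^{-3/4}$ and $M=10\kappa^{1/4}$. The window is $[\epsilon/10,10\sqrt\epsilon]$, and $\|\widetilde s(\lambda)\|-\lambda$ changes sign on it. ∎

## 6. Discussion and conclusions

We have determined the worst-case exchange between factorizations and Krylov vectors for one AR2 step. For convex models, the first factorization lowers the exponent from $1/2$ to $1/10$. Each further one divides it by a factor tending to $2+\sqrt5$. This supports the design of [2], in which a Krylov prediction precedes the factorization. It also shows that the best shift in the worst case is not the projected multiplier. For indefinite Hessians, each Cholesky attempt only halves the exponent.

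The results concern a single subproblem in exact arithmetic, and we report no numerical experiments. The lower bounds do not cover randomized algorithms, solves with indefinite matrices, direct use of the matrix entries, or savings across nonlinear iterations.

## Appendix A. Indefinite Hessians

We now assume only AS.1. The algorithm below first narrows the range of shifts by geometric bisection, as in [11, 16]. It then uses one pole, perturbing $g$ along any negative curvature it finds. Perturbations of $g$ are used in [4], and the alternative between convergence and negative curvature is exploited in [13].

Put $\tau=\theta/14$, $\eta_0=\tau\epsilon^2/16$, $\delta=\eta_0\epsilon/8$, $K=(3\kappa)^{2^{-q}}$ and $d=\lceil4\sqrt K\log(2/\delta)/\log(1+\tau)\rceil$. With $P$ as in (2.4), redefine
$$e_\lambda(h)=\frac{P(h)}{P(-\lambda)},\qquad\phi_\lambda(h)=\frac{1-e_\lambda(h)}{h+\lambda},$$
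where $e_\lambda=0$ if $\lambda$ equals the pole.

> **Algorithm 2.** Set $l=\epsilon$, $u=3$ and $v=0$.
>
> **Step 1: Bisection.** Repeat $q$ times: attempt a factorization at $\xi=\sqrt{lu}$. If it succeeds and $\|s(\xi)\|\le\xi$, set $u=\xi$. Otherwise set $l=\xi$, and let $v$ be $s(\xi)/\|s(\xi)\|$ after a success, or the returned direction after a failure.
>
> **Step 2: Pole selection.** Use the pole $u$ if $u<3$, and the pole $\infty$ otherwise. Set $\lambda_0=l/4$.
>
> **Step 3: Step computation.** Find $(\lambda,\eta)\in[\lambda_0,u]\times[-\eta_0,\eta_0]$ such that $s=-\phi_\lambda(H)(g+\eta v)$ has norm $\lambda$.
>
> **Step 4: Test for termination.** If $s$ is acceptable, return it. Otherwise set $v=\nabla m(s)/\|\nabla m(s)\|$ and $\lambda_0=(1+\tau)\lambda$, and go to Step 3.

**Theorem A.1.** *For fixed $q\ge0$ and $\theta\in(0,1)$, and all sufficiently large $\kappa$,*
$$c\,\kappa^{2^{-q-1}}\le t_q(\kappa)\le C\,\kappa^{2^{-q-1}}\log^2\kappa .$$
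*Algorithm 2 attains the upper bound.*

*Proof of the upper bound.* After Step 1, $u/l=K$ and the spectrum of $H$ lies in $(-u,1]$. By (2.5), $x\psi'(x)\ge1/(4\sqrt K)$ for $l/8\le x<u$. For $\lambda\in[l/4,u]$ and $h\in(-u,1]$, the choice of $d$ therefore gives
$$|e_\lambda(h)|\le\delta\ \text{ if }h\ge-\frac\lambda{1+\tau},\qquad e_\lambda(h)\ge\frac1\delta\ \text{ if }h\le-(1+\tau)\lambda. \tag{A.1}$$
We also have $e_\lambda\ge-1$ and $\phi_\lambda\ge0$. Since $P$ is convex on $(-u,0]$, the function $\phi_\lambda$ is nonincreasing there. Let $\Pi_x$ be the spectral projector onto the eigenvalues not exceeding $-x$.

*Solvability of Step 3.* The continuous function $\|s\|-\lambda$ is nonpositive at $(u,0)$. It suffices to show that it is nonnegative at some $(\lambda_0,\eta)$. This holds whenever
$$\|\Pi_{(1+\tau)\lambda_0}v\|\ge\sqrt\epsilon/2. \tag{A.2}$$
Indeed, (A.2) implies $\lambda_0<u$, and (A.1) gives
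$$\max_\pm\|\phi_{\lambda_0}(H)(g\pm\eta_0v)\|\ge\eta_0(1/\delta-1)\sqrt\epsilon/2\ge3.$$
At the first pass, $\lambda_0=l/4$ and $\phi_{\lambda_0}(h)\ge1/(2\max\{h,0\}+l/2)$. There are three cases.

- If $l$ was never updated, then $\|\phi_{\lambda_0}(H)g\|\ge\epsilon/4=\lambda_0$.
- If the attempt at $l$ failed, then $-l\ge v^THv\ge-\|\Pi_{l/2}v\|^2-l/2$, which implies (A.2).
- If $\|s(l)\|>l$ and (A.2) fails, then $\|(I-\Pi_{l/2})s(l)\|\ge l/2$. Since $\phi_{\lambda_0}(h)\ge1/(2(h+l))$ for $h>-l/2$, we get $\|\phi_{\lambda_0}(H)g\|\ge\lambda_0$.

*Progress in Step 4.* Write $\widetilde g=g+\eta v$, and note that $2\delta\le\eta_0\le\tau\lambda^2$. By (2.1),
$$m(s)=-\tfrac12\widetilde g^T\phi_\lambda(H)(I+e_\lambda(H))\widetilde g-\eta v^Ts-\tfrac16\lambda^3<0,\qquad\nabla m(s)=e_\lambda(H)\widetilde g-\eta v .$$
For eigenvalues with $-(1+\tau)^2\lambda<h<-\lambda/(1+\tau)$, monotonicity and (A.1) give $\phi_\lambda(h)\ge1/(2\tau\lambda)$. Hence $|e_\lambda(h)|\le1+3\tau\lambda\phi_\lambda(h)\le5\tau\lambda\phi_\lambda(h)$. Combining this with (A.1),
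$$\|(I-\Pi_{(1+\tau)^2\lambda})\nabla m(s)\|\le2\delta+5\tau\lambda^2+\eta_0\le\theta\lambda^2/2.$$
If $s$ is not acceptable, then $\|\nabla m(s)\|>\theta\lambda^2$, so the new pair $(v,\lambda_0)$ satisfies (A.2).

Each pass multiplies $\lambda_0$ by at least $1+\tau$. There are thus at most $1+\log(4K)/\log(1+\tau)$ passes, each costing at most $2d+1$ operations. Step 1 costs at most $q$ operations. ∎

*Proof of the lower bound.* We use the resisting oracle of section 4.2 with $K=\kappa^{2^{-q}}/\Lambda$, where $\Lambda$ is a large constant, and assume (4.2). Put $\rho_0=\Lambda\epsilon$. Let $\mu_0$ be $\epsilon^2\rho_0^2\,\omega_{\rho_0}$ plus an atom at $1$, with total mass $\epsilon^2$. Then $\int h^{-2}d\mu_0\le2\epsilon^2$, and we preserve this integral in the final instance.

The adversary starts with $[l,u]=[\epsilon,1]$. At an attempt $\xi>0$, it sets $x=\sqrt{lu}$. If $\xi>x$, it reports success and sets $u=x$. Otherwise it reports failure, sets $l=x$, and appends the measure
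$$\mu_i=\delta_{-2x}+x\rho\,h^{-2}\omega_\rho,\qquad\rho=\Lambda x,$$
where $\delta_{-2x}$ is a unit atom. It adds the constant function of this new block to $V$ and returns its normalized image under $\Phi$. This answer is valid because, by (4.3),
$$\int(h+\xi)\,d\mu_i\le\Big(-1+\frac8{15}+\frac2{3\Lambda}\Big)x<0.$$

At termination $u/l\ge\Lambda K$. Every successful shift exceeds $u$, and all the measures are supported in $[-2l,1]$, so the reported successes are valid too. For $\rho\le\Lambda l$, the functions in $\mathcal R$ are analytic in $|z|<K\rho$. Lemma 4.3 then gives an absolute constant $C_0$ with
$$\max_{|h|\le\rho}|f(h)|\le C_0\int|f|\,d\omega_\rho,\qquad f\in\mathcal R. \tag{A.3}$$

Suppose that the output $s=\Phi(r_0,r_1,\dots)+v_0$ is acceptable. Put $\lambda=\|s\|>0$ and $\theta'=(1+\theta)/2$. For $i\ge1$, (A.3) yields
$$\int r_i^2\,d\mu_i\le(2C_0+1)\int r_i^2\,d\omega_\rho\le\frac{2C_0+1}{\Lambda x^2}\int h^2r_i^2\,d\mu_i .$$
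It follows that $\|(h+\lambda)r_i\|\ge\theta'\lambda\|r_i\|$ in $L^2(\mu_i)$. If $2x\le(1-\theta')\lambda$, this holds because $h\ge-2x$. Otherwise the last display gives $\|hr_i\|\ge2\lambda\|r_i\|$ for large $\Lambda$. The same lower bound holds for every vector of block $0$ and of $\ker H$.

Let $s^\circ$ be the image of $-1/(h+\lambda)$ in block $0$, so that $\|s^\circ\|\le\sqrt2\,\epsilon$. Then
$$\theta\lambda^2\ge\|(H+\lambda I)(s-s^\circ)\|\ge\theta'\lambda(\lambda-\sqrt2\,\epsilon).$$
Thus $\lambda\le C\epsilon\le\rho_0$, with $C$ independent of $\Lambda$.

The function $f=1+(h+\lambda)r_0$ satisfies $f(-\lambda)=1$ and $f^2\in\mathcal R$. By (A.3),
$$\|\nabla m(s)\|^2\ge\int f^2d\mu_0\ge\Lambda^2\epsilon^4/C_0>\lambda^4$$
for large $\Lambda$. This contradicts (1.1). Hence (4.2) fails, and $t\ge c\,\kappa^{2^{-q-1}}$. ∎

## References

[1] H. Al Daas and N. I. M. Gould, *Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems*, arXiv:2511.11135, 2025.

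[2] S. Bellavia, D. Palitta, M. Porcelli, and V. Simoncini, *Regularized methods via cubic model subspace minimization for nonconvex optimization*, arXiv:2306.14290, 2023.

[3] E. G. Birgin and J. M. Martínez, *A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization*, Comput. Optim. Appl., 73 (2019).

[4] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, NeurIPS, 2018; arXiv:1806.09222.

[5] C. Cartis, N. I. M. Gould, and M. Lange, *On monotonic estimates of the norm of the minimizers of regularized quadratic functions in Krylov spaces*, BIT, 60 (2020).

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, 2022.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024).

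[8] N. I. M. Gould, D. P. Robinson, and H. S. Thorne, *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput., 2 (2010).

[9] N. I. M. Gould and V. Simoncini, *Error estimates for iterative algorithms for minimizing regularized quadratic subproblems*, Optim. Methods Softw., 35 (2020).

[10] K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM J. Optim., 33 (2023).

[11] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983).

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] C. W. Royer, M. O'Neill, and S. J. Wright, *A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization*, Math. Program., 180 (2020).

[14] K. Schmüdgen, *The Moment Problem*, Springer, 2017.

[15] K. Sikorski and H. Woźniakowski, *Complexity of fixed points, I*, J. Complexity, 3 (1987).

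[16] Y. Ye, *Combining binary search and Newton's method to compute real roots for a class of real functions*, J. Complexity, 10 (1994).
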